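\documentclass[a4paper,reqno,11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}

\title[The common-information condition cannot be removed]{Drift estimation under singular repulsion: the common-information condition cannot be removed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Amorino, Ma{\l}ecki and Shevchenko estimate the strength $\beta$ of a singular repulsion between $N$ particles. They prove asymptotic normality under the condition that all mean-field limits carry the same deterministic information. For continuous observations and strictly positive kernels, we show that this condition cannot be removed, even if the estimator is studentized. Fix a noise variance $N^{-\alpha}$ with $0<\alpha\leq1$, a compact range of $\beta$, a level $z$ and $\eta>0$. We construct a system satisfying all the other hypotheses in which the studentized error exceeds $z$ with probability at least $1-\eta$ for every large $N$. It has no external drift, a continuous kernel bounded above and away from zero, a diffusion coefficient with one zero, and deterministic initial data. All its mean-field limits are random. A variant with unit diffusion coefficient has no limit law at the usual rate. In the other direction, the condition is automatic for vanishing noise if the drift and the square root of the kernel are Lipschitz. It is also automatic for non-vanishing additive noise if there is no external drift and the kernel and the initial density are bounded.
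\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

Since Dyson's work \cite{Dys62}, the spectra of matrix-valued diffusions have been described by particles on the line that repel each other with a force inversely proportional to their distance. A general family of such systems is
\begin{equation}
    \label{eq:system}
    dX_t^{a,N}=\sqrt{\varepsilon_N}\,\sigma(X_t^{a,N})\,dB_t^a+b(X_t^{a,N})\,dt
    +\frac{\beta}{N}\sum_{a'\neq a}\frac{H(X_t^{a,N},X_t^{a',N})}{X_t^{a,N}-X_t^{a',N}}\,dt,
    \qquad 1\leq a\leq N,
\end{equation}
with a symmetric kernel $H$. Amorino, Ma{\l}ecki and Shevchenko \cite{AMS26} use the second empirical moment, in whose dynamics the singularity cancels, to estimate $\beta$ on a fixed interval $[0,T]$. When $H$ is continuous and strictly positive, their estimator is consistent under mild growth and non-degeneracy assumptions. Their central limit theorem needs one further hypothesis, the \emph{common-information condition}: an information functional must take a single deterministic value on all subsequential limits of the empirical measure. They verify it in their examples by computing moments.

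The condition holds whenever the limiting equation has only one solution. For a constant kernel this is classical when the drift is linear \cite{RS93,CL97}, and it extends to semiconvex potentials \cite{LLX20}. For smooth non-constant kernels, uniqueness theorems for viscosity solutions are proved in \cite{BDLL22,BLL24}. For kernels that are only continuous, the theory of \cite{MP22,Mal26} gives tightness and identifies the equation, but does not give uniqueness. Ma{\l}ecki and P\'erez \cite[Section~6]{MP22} show that uniqueness fails in the Wishart case, where the kernel vanishes at the origin. Examples for non-singular McKean--Vlasov equations go back to Scheutzow \cite{Sch87}, and the random selection of solutions by small noise to Bafico and Baldi \cite{BB82}. We know of no earlier example of non-uniqueness for the limit of \eqref{eq:system} with a strictly positive kernel.

This leaves two natural ways to improve \cite[Theorem~1]{AMS26}. The condition might follow from the other hypotheses. Failing that, it might become unnecessary once the error is normalized by the observed information. The purpose of this paper is to show that neither improvement is possible, and to give conditions on the coefficients under which the first one does hold.

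\subsection{Motivation and main idea}

With $r_N=\sqrt{N/\varepsilon_N}$, the error of the estimator has the form $r_N(\widehat\beta_N-\beta)=M_N(T)/J_N$, where $M_N$ is a continuous local martingale and $J_N=\langle M_N\rangle_T$ is observable. The studentized error is therefore
\begin{equation}
    \label{eq:Z}
    Z_N:=r_N\sqrt{J_N}\,(\widehat\beta_N-\beta)=\frac{M_N(T)}{\sqrt{\langle M_N\rangle_T}}.
\end{equation}
Randomness of $J_N$ alone need not prevent $Z_N$ from being Gaussian. The danger is that $J_N$ may depend on the path of $M_N$. By the law of the iterated logarithm, an experimenter who watches a Brownian motion $W$ can stop at a time $\tau$ with $W_\tau/\sqrt\tau$ as large as desired \cite{Rob52}. We build a particle system that carries out such a stopping rule by itself. It has three parts.

\emph{A heavy cluster.} Most particles sit far to the right of the origin. Information accumulates at a rate proportional to the squared speed of this cluster, and $M_N$ is essentially driven by the same noise as the centre of mass.

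\emph{Sensors.} A vanishing fraction of the particles sit one by one in tiny wells near the origin, where $\sigma$ is very small. They feel the fluctuation of the centre of mass, of order $r_N^{-1}$, and they move when it crosses a square-root boundary.

\emph{An amplifier.} The motion of the sensors must slow down the heavy cluster within a time that does not grow with $N$. We place a cluster of mass $j^{-5/2}$ near each point $1/j$, in a well with two resting positions. Cluster $j$ changes position after clusters $j+1,\dots,2j$ have done so, and the delays are summable.

The amplifier is the main difficulty. Each cluster has to be moved by lighter ones, with a force exceeding its own internal repulsion. Moreover, continuity makes $H$ almost constant near $(0,0)$. We resolve this through the divergence of the harmonic series, as in the classical examples of divergent Fourier series. A perturbation of $H$ of size $(\log j)^{-1/3}$, summed over $j$ neighbours, produces a force of order $j^{-1/2}(\log j)^{2/3}$. The internal repulsion is only of order $j^{-1/2}(\log j)^{1/3}$.

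\subsection{Outline}

Section~\ref{s:results} contains the assumptions and the statements. The example is constructed in Section~\ref{s:example} and analysed in Section~\ref{s:failure}. The positive results are proved in Section~\ref{s:positive}.

\section{Assumptions and main results}
\label{s:results}

\subsection{Assumptions}

Fix $T>0$. A \emph{solution} is a global continuous weak solution of \eqref{eq:system} with $X^{1,N}\leq\dots\leq X^{N,N}$ and locally integrable singular drift terms. Put $\mu_t^N=N^{-1}\sum_a\delta_{X_t^{a,N}}$ and
\begin{align*}
    Y_N(t)&=\langle\mu_t^N,x^2\rangle, &
    A_N(t)&=\frac1{N^2}\sum_{a<a'}H(X_t^{a,N},X_t^{a',N}),\\
    B_N(t)&=\langle\mu_t^N,2xb+\varepsilon_N\sigma^2\rangle, &
    C_N(t)&=\langle\mu_t^N,x^2\sigma^2\rangle.
\end{align*}
The continuous-observation estimator of \cite{AMS26} is
\[
    \widehat\beta_N=\frac1{2J_N}\int_0^T\frac{A_N(t)}{C_N(t)}\bigl(dY_N(t)-B_N(t)\,dt\bigr),
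    \qquad J_N=\int_0^T\frac{A_N(t)^2}{C_N(t)}\,dt.
\]
The information of a measure-valued path is
\[
    \mathcal J(\mu)=\int_0^T\frac{\langle\mu_t\otimes\mu_t,H\rangle^2}{4\langle\mu_t,x^2\sigma^2\rangle}\,dt.
\]
The following are the hypotheses under which \cite[Theorem~1]{AMS26} gives consistency.

\begin{enumerate}[label=(A\arabic*),ref=(A\arabic*)]
    \item\label{A1} $0<\varepsilon_N\leq1$ and $\varepsilon_N\to\varepsilon$.
    \item\label{A2} The functions $b$ and $\sigma$ are continuous with at most linear growth, and $\sigma$ has $M_\sigma<\infty$ zeros.
    \item\label{A3} The kernel is continuous and symmetric, and $0<H(x,y)\leq C(1+|x|)(1+|y|)$.
    \item\label{A4} The measures $\mu_0^N$ converge weakly in probability to a deterministic $\mu_0$. Moreover, $\sup_N\E\langle\mu_0^N,x^8\rangle<\infty$, $C_N(0)>0$ almost surely, and $\langle\mu_0,x^2\sigma^2\rangle>0$.
\end{enumerate}

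We use the following consequences of \ref{A1}--\ref{A4}, proved in \cite[Lemmas~1--4 and Proposition~1]{AMS26} on the basis of \cite{Mal26}. Solutions exist, and their collision times have Lebesgue measure zero. For $N\geq2M_\sigma+3$, every solution satisfies $C_N>0$ on $[0,T]$ and
\begin{equation}
    \label{eq:error}
    r_N(\widehat\beta_N-\beta)=\frac{M_N(T)}{J_N},\qquad
    M_N(t)=\frac1{\sqrt N}\sum_a\int_0^t\frac{A_N(s)}{C_N(s)}X_s^{a,N}\sigma(X_s^{a,N})\,dB_s^a.
\end{equation}
The sequence $(\mu^N)$ is tight in $C([0,T],\mathcal P(\R))$. Let $\mathfrak L$ be the set of its subsequential limits in law. Every $\mu\in\mathfrak L$ satisfies $0<\mathcal J(\mu)<\infty$ and, for $g\in C_b^2(\R)$,
\begin{equation}
    \label{eq:limit}
    \langle\mu_t,g\rangle=\langle\mu_0,g\rangle+\int_0^t\Bigl(\bigl\langle\mu_s,bg'+\tfrac\varepsilon2\sigma^2g''\bigr\rangle
    +\tfrac\beta2\langle\mu_s\otimes\mu_s,H\mathcal D_g\rangle\Bigr)ds
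\end{equation}
almost surely. Here $\mathcal D_g(x,y)=(g'(x)-g'(y))/(x-y)$ and $\mathcal D_g(x,x)=g''(x)$. Along a subsequence with $\mu^N\Rightarrow\mu$ we have $J_N\Rightarrow\mathcal J(\mu)$. If $\mathcal J(\mu)$ is a constant $J_\infty$, then along this subsequence
\begin{equation}
    \label{eq:clt}
    r_N(\widehat\beta_N-\beta)\Longrightarrow\mathcal N(0,J_\infty^{-1}).
\end{equation}
The common-information condition requires that $\mathcal J(\mu)=J_\infty$ almost surely for all $\mu\in\mathfrak L$, with one constant $J_\infty$.

\subsection{Results for continuous kernels}

In the next two theorems we fix $\alpha\in(0,1]$, $0<\beta_-\leq\beta_+<\infty$ and $\eta\in(0,1/2)$, and take
\[
    \varepsilon_N=N^{-\alpha},\qquad b\equiv0.
\]
A kernel is called \emph{admissible} if it is continuous, symmetric, at least $1/2$ everywhere, and equal to $1$ outside a compact set. A sequence of initial configurations is called \emph{admissible} if it is deterministic, its coordinates are distinct and uniformly bounded, and $\mu_0^N$ converges to a law with a bounded density.

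\begin{thm}[Failure of studentization]
    \label{thm:main}
    Let $z>0$ and $\sigma(x)=\min\{1,|x|^{25/\alpha}\}$. There exist an admissible kernel, an admissible sequence of initial configurations and an integer $N_0$ such that \ref{A1}--\ref{A4} hold and
    \begin{equation}
        \label{eq:main}
        \Prob\Bigl(r_N\sqrt{J_N}\,(\widehat\beta_N-\beta)>z\Bigr)\geq1-\eta
    \end{equation}
    for every $N\geq N_0$, every $\beta\in[\beta_-,\beta_+]$ and every solution.
\end{thm}

The kernel depends on $\alpha,T,\beta_\pm,\eta$ and $z$, but not on $N$ or $\beta$. Thus, in a single model, the confidence interval $\widehat\beta_N\pm z/(r_N\sqrt{J_N})$ has asymptotic coverage at most $\eta$ throughout the parameter range.

\begin{cor}[Random mean-field limits]
    \label{cor:random}
    Consider the model of Theorem~\ref{thm:main} with $\beta\in[\beta_-,\beta_+]$.
    \begin{enumerate}[label=(\roman*)]
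        \item For any positive random variables $\rho_N$, no subsequence of $\rho_N(\widehat\beta_N-\beta)$ converges in law to $\mathcal N(0,1)$.
        \item For every $\mu\in\mathfrak L$, the variable $\mathcal J(\mu)$ is not almost surely constant. In particular, no subsequence of $(\mu^N)$ has a deterministic limit, and \eqref{eq:limit} has more than one solution starting from $\mu_0$.
    \end{enumerate}
\end{cor}

Indeed, \eqref{eq:main} gives $\Prob(\widehat\beta_N>\beta)\geq1-\eta>1/2$, which proves (i). Part (ii) follows from (i) and \eqref{eq:clt}.

The next theorem shows that the central limit theorem can fail even when $\sigma$ has no zero.

\begin{thm}[Additive noise]
    \label{thm:additive}
    Let $\sigma\equiv1$. There exist an admissible kernel, two admissible sequences of initial configurations with the same limit $\mu_0$, a constant $v>0$ and an integer $N_0$ with the following properties. Conditions \ref{A1}--\ref{A4} hold. For every $N\geq N_0$, every $\beta\in[\beta_-,\beta_+]$ and every solution, the law of $r_N(\widehat\beta_N-\beta)$ is within Kolmogorov distance $\eta$ of $\mathcal N(0,v)$ for the first sequence, and of $\mathcal N(0,4v)$ for the second.
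\end{thm}

Take $\eta$ small. Alternating the two sequences according to the parity of $N$ gives a model satisfying \ref{A1}--\ref{A4} in which $r_N(\widehat\beta_N-\beta)$ has no limit law. Choosing between them by a fair coin gives one in which no subsequential limit is Gaussian. This is because $\frac12\mathcal N(0,1)+\frac12\mathcal N(0,4)$ lies at positive distance from the closed set of Gaussian laws.

\subsection{Regular kernels and non-vanishing noise}

Roughness of the kernel is needed in both examples, and the restriction $\alpha>0$ in Theorem~\ref{thm:additive} is sharp.

\begin{thm}[Sufficient conditions]
    \label{thm:positive}
    Assume \ref{A1}--\ref{A4} and one of the following:
    \begin{enumerate}[label=(\roman*)]
        \item $\varepsilon=0$, and $b$ and $\sqrt H$ are globally Lipschitz;
        \item $\varepsilon>0$, $\sigma\equiv1$, $b\equiv0$, $H$ is bounded, and $\mu_0$ has a bounded density.
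    \end{enumerate}
    Then $\mu^N$ converges in probability to a deterministic path. Hence the common-information condition holds, and so does \eqref{eq:clt} along the full sequence.
\end{thm}

\begin{rem}
    Our kernels are not H\"older continuous, and we do not know whether H\"older examples exist. Nor do we know whether Theorem~\ref{thm:main} holds with $\sigma\equiv1$. The examples do not apply to the results of \cite{AMS26} on discrete observations or degenerate interactions, which assume smoothness or monotonicity properties of the kernel.
\end{rem}

\begin{rem}
    Theorem~\ref{thm:main} concerns the weight $A_N/C_N$, and valid intervals can be recovered by changing it. Let $I_N=\int_0^TA_NC_N^{-1/2}dt$ and $\widetilde\beta_N=(2I_N)^{-1}\int_0^TC_N^{-1/2}(dY_N-B_N\,dt)$, in the spirit of the Cauchy estimator \cite{SS99}. By \cite[Section~1.1]{AMS26}, $dY_N=2r_N^{-1}\sqrt{C_N}\,dW+(B_N+2\beta A_N)\,dt$ for a Brownian motion $W$. Therefore $r_NI_N(\widetilde\beta_N-\beta)=W_T$ is exactly Gaussian. The resulting interval is at least as long as the one above, since $I_N^2\leq TJ_N$.
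\end{rem}

\section{Construction of the example}
\label{s:example}

The construction depends on a large integer $k$, which is fixed at the end of Section~\ref{s:failure}. Constants $c,C$ and those implicit in $O(\cdot)$ depend only on $\alpha,T,\beta_\pm,\eta,z$. Those in $O_k(\cdot)$ may also depend on $k$. We always take $k$ sufficiently large, and then $N\geq N_0(k)$ sufficiently large. For Theorem~\ref{thm:additive} we put $z=1$.

\subsection{The stopping boundary}

For $s_0>0$, let
\[
    \varphi(s)=(z+1)\sqrt{(\max\{s,0\}+s_0)/\beta_-},\qquad
    \tau_\beta=\inf\{t\geq0:W_t\geq\varphi(\beta t)\},
\]
where $W$ is a standard Brownian motion. The function $\varphi$ is positive, non-decreasing and Lipschitz. By the law of the iterated logarithm at zero, $\Prob(\tau_{\beta_+}<T)\to1$ as $s_0\downarrow0$. We can therefore fix $s_0$ so that
\begin{equation}
    \label{eq:boundary}
    \Prob(\tau_\beta<T)\geq1-\eta/2
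    \quad\text{and}\quad
    \varphi(\beta t)\geq(z+1)\sqrt t,
    \qquad \beta\in[\beta_-,\beta_+],\ t\geq0.
\end{equation}

\subsection{Switches, reservoirs and wells}

A \emph{switch of scale $w$} is an interval $[s,s+8w]$, with local coordinate $(x-s)/w\in[0,8]$. For $\Lambda\geq2$, define two functions of the local coordinate by
\[
    f=\begin{cases}0&\text{on }[0,4],\\1&\text{on }[5,8],\end{cases}
    \qquad
    \psi_\Lambda=\begin{cases}\Lambda&\text{on }[0,1]\cup[4,6],\\-1/2&\text{on }[2,3],\\-\Lambda&\text{on }[7,8],\end{cases}
\]
with linear interpolation in between. We write $f(x)$ and $\psi_\Lambda(x)$ for a point $x$ of a switch. A particle at $x$ is \emph{off} if $f(x)=0$ and \emph{on} if $f(x)=1$.

For $j\geq k$, set
\[
    m_j=j^{-5/2},\qquad \omega_j=(\log j)^{-1/3},\qquad w_j=\omega_jj^{-2},
\]
\[
    \mathcal I_j=\tfrac1j+w_j[0,8],\qquad \mathcal I_j'=\tfrac1j+w_j[9,10].
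\]
These intervals are pairwise disjoint, and $\mathcal I_j$ is a switch of scale $w_j$. The two \emph{reservoirs} are
\[
    R_-=[-1-2k^3,-1],\qquad R_+=[k^5-k^3,k^5+k^3].
\]
They will carry the masses $1/k$ and $m_+=1-1/k-\sum_{j\geq k}m_j=1-O(1/k)$. Let
\[
    \gamma_{ij}=\Bigl|\frac1i-\frac1j\Bigr|^{-1}=\frac{ij}{|i-j|},
    \qquad F_j=\omega_j\sum_{j<i\leq2j}m_i\gamma_{ij}.
\]
For $j/2\leq i\leq2j$ with $i\neq j$, the product $m_i\gamma_{ij}$ is comparable to $j^{-1/2}/|i-j|$. Outside this range, $\gamma_{ij}\leq2\min\{i,j\}$. Hence
\begin{equation}
    \label{eq:sums}
    F_j\asymp j^{-1/2}(\log j)^{2/3},\qquad
    \sum_{i\geq j/2,\ i\neq j}m_i\gamma_{ij}\leq Cj^{-1/2}\log j,\qquad
    \sum_{i>2j}m_i\gamma_{ij}\leq Cj^{-1/2}.
\end{equation}

For the system with $N$ particles, put
\[
    L=L_N=\lfloor N^{\alpha/5}\rfloor,\qquad n_j=\lfloor Nm_j\rfloor\quad(k\leq j\leq2L),\qquad n_-=\lfloor N/k\rfloor,
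\]
and $n_+=N-n_--\sum_jn_j$. Since $N\geq L^5$, all these numbers are positive, and $n_+/N=m_++O(L^{-3/2})$.

For $L<i\leq2L$, divide $\mathcal I_i'$ into $n_i$ equal parts. Each has length at least $\omega_ii^{1/2}/N\geq3L^{1/3}/N$. In the middle third of each part, choose a switch of scale $N^{-4}$, called a \emph{well of index $i$}. Let $\mathcal S_N$ be the union of these wells. They are at mutual distance at least $L^{1/3}/N$.

We choose the sets $\mathcal S_N$ pairwise disjoint, by induction on $N$. To see that this is possible, suppose that $N'<N$ and that $\mathcal S_{N'}$ meets $\mathcal I_i'$. Then $L_{N'}\geq i/2>L_N/2$, so $N'\geq cN$. Thus $\mathcal I_i'$ contains at most $N^2$ earlier wells, each of length at most $CN^{-4}$. Every middle third therefore still contains a free interval of length $cN^{-3}$.

\subsection{Initial configurations}

For every $n\geq1$ there are points $y_1<\dots<y_n$ in $[-1,1]$ such that
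\begin{equation}
    \label{eq:hermite}
    \sum_{a'\neq a}\frac1{y_a-y_{a'}}=2(n-1)y_a.
\end{equation}
Take $y_1=0$ if $n=1$, and otherwise the zeros of the $n$th Hermite polynomial divided by $\sqrt{2(n-1)}$; see \cite[Chapter~VI]{Sze75}. Their empirical measure converges to the semicircle law on $[-1,1]$. To \emph{place $n$ particles at $x$ with radius $h$} means to start them from the points $x+hy_a$. In a switch of scale $w$ we always use $h=w/8$.

We place $n_\pm$ particles at the midpoint of $R_\pm$ with radius $1$. For $k\leq j\leq L$, we place $n_j$ particles at local coordinate $2$ of $\mathcal I_j$. For the remaining particles there are three cases, which also fix $\sigma$ and a parameter $\lambda$.

\begin{itemize}
    \item[(S)] One particle, called a \emph{sensor}, is placed at local coordinate $2$ of each well of $\mathcal S_N$. We take $\sigma$ as in Theorem~\ref{thm:main} and $\lambda=1$.
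    \item[(Off)] For $L<j\leq2L$, we place $n_j$ particles at local coordinate $2$ of $\mathcal I_j$. We take $\sigma\equiv1$ and $\lambda=1/2$.
    \item[(On)] As in (Off), but with local coordinate $6$.
\end{itemize}

In each case $n_j$ particles have \emph{index} $j$, meaning that they start in $\mathcal I_j\cup\mathcal I_j'$. For $N<N_0(k)$ we start from $(1,\dots,N)$. The limit $\mu_0$ is the same mixture of semicircle laws in all three cases. Its density is bounded because $\sup_jm_j/w_j<\infty$. The three sequences are thus admissible and satisfy \ref{A4}.

\subsection{The kernel}

Let
\[
    \mathcal M=R_-\cup R_+\cup\{0\}\cup\bigcup_{j\geq k}\mathcal I_j,\qquad
    \mathcal M_N=R_-\cup R_+\cup\bigcup_{k\leq j\leq L}\mathcal I_j.
\]
We first define $H$ on the compact symmetric set
\[
    E=\mathcal M^2\cup\bigcup_{N\geq N_0(k)}(\mathcal M_N\cup\mathcal S_N)^2.
\]
Put $H=1$ on $(R_-\cup R_+)^2$, at $(0,0)$, and on pairs of points in the same switch. On the other pairs we prescribe the force $K(x,y)=H(x,y)/(x-y)$, with the convention $K(y,x)=-K(x,y)$.

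\smallskip\noindent\textit{Forces between the switches $\mathcal I_j$.}
For $j<i$ and $y$ in $\mathcal I_i$ or in a well of index $i$, let
\[
    \kappa_{ij}(y)=\gamma_{ij}\bigl(1+\omega_j\1_{\{i\leq2j\}}f(y)\bigr).
\]
For $x\in\mathcal I_j$, set
\begin{equation}
    \label{eq:K-chain}
    K(x,y)=\kappa_{ij}(y)\quad(y\in\mathcal I_i,\ i>j),\qquad K(x,0)=j.
\end{equation}

\smallskip\noindent\textit{Forces from the reservoirs.}
For $x\in\mathcal I_j$, let
\begin{align*}
    G(x)&=1+\1_{\{j=k\}}\,\frac k{m_k}\bigl(1-\lambda f(x)\bigr),\\
    \Phi(x)&=F_j\,\psi_{\log j}(x)-\sum_{i>j}m_i\gamma_{ij}+\sum_{k\leq i<j}m_i\kappa_{ji}(x),
\end{align*}
and put $G(0)=1$ and $\Phi(0)=\sum_{i\geq k}i^{-3/2}$. For $x\in\{0\}\cup\bigcup_j\mathcal I_j$, set
\begin{equation}
    \label{eq:K-res}
    K(x,y)=-G(x)\quad(y\in R_+),\qquad
    K(x,y)=k\bigl(m_+G(x)+\Phi(x)\bigr)\quad(y\in R_-).
\end{equation}
With their limiting masses, the two reservoirs together exert the force $\Phi$.

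\smallskip\noindent\textit{Forces on the sensors.}
For $x\in\mathcal S_N$, let $s(x)$ be the left endpoint of its well and let $i$ be the index of that well. For $y$ in another well of $\mathcal S_N$, set $K(x,y)=1/(s(x)-s(y))$. Define
\[
    Q_N(x)=N^{-3}\psi_{\log^2N}(x)+\frac{n_+}N+\sum_{j=k}^L\frac{n_j}N\kappa_{ij}(x)-\frac1N\sum_{s'\neq s(x)}\frac1{s(x)-s'},
\]
where $s'$ runs over the left endpoints of the wells of $\mathcal S_N$. Let $\bar x_N$ be the mean initial position, in case (S), of the particles that are not sensors. Put
\[
    g_N(y)=r_N(y-\bar x_N)-\1_{R_+}(y)\,\varphi\Bigl(\frac{y-k^5}k\Bigr).
\]
For $y\in\mathcal M_N$, set
\begin{equation}
    \label{eq:K-sensor}
    K(x,y)=\frac{\log N}{N^3}\,g_N(y)+
    \begin{cases}
        -\kappa_{ij}(x),&y\in\mathcal I_j,\\
        -1,&y\in R_+,\\
        (N/n_-)\,Q_N(x),&y\in R_-.
    \end{cases}
\end{equation}
Since $r_N\leq N$, the first term in \eqref{eq:K-sensor} is $O_k(N^{-2}\log N)$.

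\begin{lemma}[Admissibility of the kernel]
    \label{lem:kernel}
    The function $H$ extends from $E$ to an admissible kernel.
\end{lemma}

\begin{proof}
    By \eqref{eq:sums}, uniformly in $x\in\mathcal I_j$,
    \[
        \Phi(x)=\sum_{k\leq i<j/2}m_i\gamma_{ij}+O(j^{-1/2}\log^2j).
    \]
    In this sum $m_i\gamma_{ij}\leq2i^{-3/2}$, and $m_i\gamma_{ij}\to i^{-3/2}$ as $j\to\infty$. Hence $\Phi$ is continuous at $0$ and $|\Phi|\leq Ck^{-1/2}\log^2k$.

    The same argument shows that the sum over $j$ in $Q_N$ tends to $\Phi(0)$, uniformly on $\mathcal S_N$. The separation of the wells bounds the last term of $Q_N$ by $CL^{-1/3}\log N$. Therefore
    \begin{equation}
        \label{eq:Q}
        \sup_{x\in\mathcal S_N}\bigl|(N/n_-)Q_N(x)-k(m_++\Phi(0))\bigr|\longrightarrow0.
    \end{equation}

    The switches are disjoint and accumulate only at $0$. It is thus enough to check continuity at the points $(0,y)$ with $y\in\mathcal M$. For $y\in R_\pm$, it follows from \eqref{eq:K-res}--\eqref{eq:Q} and the continuity of $\Phi$. For $y\in\mathcal I_j$, it follows from $\kappa_{ij}\to j$ as $i\to\infty$.

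    It remains to consider $(0,0)$. Let $x\in\mathcal I_j$ and $y\in\mathcal I_i\cup\mathcal I_i'$ with $i>j$. Then $x-y=\gamma_{ij}^{-1}+O(w_j)$ and $\gamma_{ij}\leq j(j+1)$, so
    \[
        (x-y)\kappa_{ij}(y)=1+O(\omega_j)
    \]
    wherever $\kappa_{ij}$ is defined. On $\mathcal S_N^2$ we have $H=1+O(N^{-3})$. This proves continuity at $(0,0)$.

    The same estimates give $H\geq1/2$ on $E$. By Tietze's theorem, $H$ has a continuous extension that is at least $1/2$ and equals $1$ outside a large disc. Averaging this extension with its reflection in the diagonal makes it symmetric and leaves it unchanged on $E$.
\end{proof}

Conditions \ref{A1}--\ref{A4} now hold in all three cases.

\section{Failure of asymptotic normality}
\label{s:failure}

In this section we prove Theorems~\ref{thm:main} and~\ref{thm:additive}. Fix $\beta\in[\beta_-,\beta_+]$ and any solution, and write $X_a(t)=X_t^{a,N}$. The \emph{home} of a particle is the reservoir or switch in which it starts. Particles with the same home form a \emph{group}. Let $\zeta$ be the minimum of $T$ and the first time at which some particle reaches an endpoint of its home.

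\subsection{Finite-particle estimates}

Consider a group of $n$ particles, relabelled $1,\dots,n$ and placed at $x_0$ with radius $h$. Since $H=1$ within a home, on $[0,\zeta]$ we have
\[
    dX_a=\sqrt{\varepsilon_N}\,\sigma(X_a)\,dB^a+\frac\beta N\sum_{a'\leq n,\ a'\neq a}\frac{dt}{X_a-X_{a'}}+\beta v_a(t)\,dt.
\]
Here $v_a=N^{-1}\sum K(X_a,X_{a'})$, with the sum taken over the particles of the other groups. This \emph{external force} is continuous, adapted and bounded on $[0,\zeta]$.

The first lemma replaces the group by two scalar barriers. It relies on the familiar monotonicity of the Dyson drift; compare \cite[Sections~2.2 and~2.6]{BDLL22}.

\begin{lemma}[Envelopes of a group]
    \label{lem:envelope}
    Suppose that $\sqrt{\varepsilon_N}\,\sigma\leq s$ on the home of the group. Outside an event of probability at most $2ne^{T/2-h/s}$, there are absolutely continuous functions $U^\pm$ on $[0,\zeta]$ with $U^\pm(0)=x_0$ and
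    \[
        U^--2h\leq X_a\leq U^++2h,\qquad 1\leq a\leq n.
    \]
    Moreover, for almost every $t\leq\zeta$ there are particles $a^\pm$ of the group with $|X_{a^\pm}-U^\pm|\leq2h$ and
    \[
        \frac{dU^+}{dt}\leq\beta\Bigl(v_{a^+}+\frac{2(n-1)}{Nh}\Bigr),\qquad
        \frac{dU^-}{dt}\geq\beta\Bigl(v_{a^-}-\frac{2(n-1)}{Nh}\Bigr).
    \]
\end{lemma}

\begin{proof}
    With the processes $v_a$ given, solve pathwise
    \[
        V_a'=\frac\beta N\sum_{a'\neq a}\frac1{V_a-V_{a'}}+\beta v_a(t),\qquad V_a(0)=X_a(0).
    \]
    We have $(|V|^2)'=\beta n(n-1)/N+2\beta V\cdot v$, so $V$ stays bounded. The function $\mathcal E(V)=\sum_{a<a'}\log(V_{a'}-V_a)$ satisfies
    \[
        \frac d{dt}\mathcal E(V)=\frac\beta N|\nabla\mathcal E|^2+\beta v\cdot\nabla\mathcal E\geq-\frac{\beta N}4|v|^2.
    \]
    Hence there are no collisions, and $V$ is a well-defined adapted process on $[0,\zeta]$.

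    Put $e_a=(X_a-V_a)/s$ and $\Psi=\sum_a\cosh e_a$. The external forces cancel in $e_a$. The interaction contributes
    \[
        \frac\beta{Ns}\sum_{a<a'}(\sinh e_{a'}-\sinh e_a)\Bigl(\frac1{X_{a'}-X_a}-\frac1{V_{a'}-V_a}\Bigr)\leq0
    \]
    to the drift of $\Psi$, because the two factors in each term have opposite signs. The It\^o correction is at most $\Psi/2$. Thus $e^{-t/2}\Psi(t)$, stopped at $\zeta$, is a non-negative supermartingale starting from $n$. By the maximal inequality, $\max_a|X_a-V_a|\leq h$ on $[0,\zeta]$, outside an event of probability at most $ne^{T/2}/\cosh(h/s)$.

    Let $U^+=\max_a(V_a-hy_a)$ and $U^-=\min_a(V_a-hy_a)$. The bounds on the positions follow from $|y_a|\leq1$. At almost every time, $(U^+)'=V_a'$ for an index $a$ attaining the maximum. For this index $V_a-V_{a'}\geq h(y_a-y_{a'})$, and both sides have the same sign. By \eqref{eq:hermite},
    \[
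        \sum_{a'\neq a}\frac1{V_a-V_{a'}}\leq\sum_{a'\neq a}\frac1{h(y_a-y_{a'})}\leq\frac{2(n-1)}h.
    \]
    The argument for $U^-$ is symmetric.
\end{proof}

\begin{lemma}[Response of a switch]
    \label{lem:switch}
    Consider a group in a switch of scale $w$ for which the conclusion of Lemma~\ref{lem:envelope} holds. Suppose that there are $F>0$, $\Lambda\geq2$ and a function $\pi$, called the input, such that on $[0,\zeta]$, for every particle of the group,
    \begin{equation}
        \label{eq:switch}
        \bigl|v_a-F\bigl(\psi_\Lambda(X_a)+\pi\bigr)\bigr|+\frac{16(n-1)}{Nw}\leq\frac F8,
        \qquad|\pi|\leq\Lambda-1.
    \end{equation}
    Put $d=40w/(\beta F)$. Then the following hold on $[0,\zeta]$.
    \begin{enumerate}[label=(\alph*)]
        \item All local coordinates remain in $[1/2,15/2]$.
        \item If the group is placed at $2$ and $\pi\leq0$ on $[0,t]$, then all its particles are off on $[0,t]$.
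        \item If the group is placed at $6$, then all its particles remain on.
        \item If $\pi\geq3/4$ on $[t,t+d]\subset[0,\zeta]$, then all its particles are on during $[t+d,\zeta]$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    We use the local coordinate, in which $2h=1/4$, and measure velocities in units of $\beta F/w$. Lemma~\ref{lem:envelope} gives, almost everywhere,
    \[
        (U^+)'\leq\psi_\Lambda(X_{a^+})+\pi+\tfrac18,\qquad
        (U^-)'\geq\psi_\Lambda(X_{a^-})+\pi-\tfrac18.
    \]
    Thus $U^-$ increases when $U^-\leq3/4$, and $U^+$ decreases when $U^+\geq29/4$. It follows that $U^-\geq3/4$ and $U^+\leq29/4$, which proves (a).

    If $\pi\leq0$, then $U^+$ decreases whenever it lies in $[9/4,11/4]$. In the situation of (b), therefore, $U^+\leq9/4$ and all coordinates are at most $5/2$.

    Next, $U^-$ increases whenever it lies in $[17/4,23/4]$. Once $U^-\geq23/4$, this inequality persists and all coordinates are at least $11/2$. This proves (c).

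    Finally, if $\pi\geq3/4$ and $U^-\leq23/4$, then $(U^-)'\geq-\frac12+\frac34-\frac18=\frac18$. Since $U^-\geq3/4$, it reaches $23/4$ within time $d$. This proves (d).
\end{proof}

\subsection{Macroscopic behaviour}

Let $\bar f_j(t)$ be the average of $f(X_a(t\wedge\zeta))$ over the particles of index $j$, and put
\[
    \chi(t)=1-\lambda\bar f_k(t)\in[0,1],\qquad
    S_N(t)=\frac1{\sqrt N}\sum_{a=1}^N\int_0^t\sigma(X_a)\,dB^a.
\]
Then $d\langle S_N\rangle_t\leq dt$. Since $b=0$ and $K$ is antisymmetric,
\begin{equation}
    \label{eq:centre}
    \frac{r_N}N\sum_{a=1}^N\bigl(X_a(t)-X_a(0)\bigr)=S_N(t).
\end{equation}
Define the stopping times
\[
    \tau^\pm=T\wedge\inf\bigl\{t\geq0:S_N(t)\geq\varphi(\beta t)\pm k^{-1/2}\bigr\}.
\]

\begin{proposition}[Propagation through the switches]
    \label{prop:macro}
    Fix $k$ large. There are events $\Omega_N$ with $\Prob(\Omega_N)\to1$, uniformly in $\beta\in[\beta_-,\beta_+]$ and in the solution, on which $\zeta=T$ and:
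    \begin{itemize}
        \item in case \textup{(S)}, $\chi=1$ on $[0,\tau^-]$ and $\chi=0$ on $[\tau^++Ck^{-1/2},T]$;
        \item in case \textup{(Off)}, $\chi=1$ on $[0,T]$;
        \item in case \textup{(On)}, $\chi=1/2$ on $[Ck^{-1/2},T]$.
    \end{itemize}
\end{proposition}

\begin{proof}
    \textit{The event $\Omega_N$.}
    For the reservoirs and the switches $\mathcal I_j$ with $j\leq2L$, apply Lemma~\ref{lem:envelope} with $s=N^{-\alpha/2}$. Here $h\geq w_{2L}/8\geq cN^{-2\alpha/5}/\log N$. The wells lie in $(0,1/L)$, so for the sensors we may take $s=L^{-25/\alpha}\leq CN^{-5}$, while $h=N^{-4}/8$. In all cases $h/s\geq N^{\alpha/11}$.

    Let $\Omega_N$ be the event on which the conclusion of Lemma~\ref{lem:envelope} holds for every group and
    \begin{equation}
        \label{eq:event}
        \sup_{t\leq T}|S_N(t)|\leq\tfrac12\log N,\qquad
        \sup_{0\leq t\leq40/(\beta N)}|S_N(\tau^++t)-S_N(\tau^+)|\leq\tfrac14k^{-1/2}.
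    \end{equation}
    A union bound and Doob's inequality give
    \[
        \Prob(\Omega_N^c)\leq CN\exp(-N^{\alpha/11})+\frac C{\log^2N}+\frac{Ck}N.
    \]
    From now on we work on $\Omega_N$ and on the time interval $[0,\zeta]$.

    \smallskip\noindent\textit{The reservoirs.}
    By \eqref{eq:K-res} and \eqref{eq:K-sensor}, the external force on a particle in $R_+$ is
    \[
        k\,\frac{n_k}{Nm_k}\,\chi+O(1)=k\chi+O(1).
    \]
    Lemma~\ref{lem:envelope} with $h=1$ yields
    \begin{equation}
        \label{eq:clock}
        X_a(t)=k^5+\beta k\int_0^t\chi(s)\,ds+O(1)\qquad\text{for all particles in }R_+.
    \end{equation}
    Using \eqref{eq:Q} as well, the external force in $R_-$ is $O(k^2)$, and hence so are the displacements there. Both reservoirs have half-length $k^3$, so their particles stay away from the endpoints.

    \smallskip\noindent\textit{The switches $\mathcal I_j$.}
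    The external force on a particle at $x\in\mathcal I_j$ is
    \begin{multline*}
        -\frac{n_+}NG(x)+\frac{kn_-}N\bigl(m_+G(x)+\Phi(x)\bigr)
        +\sum_{j<i\leq2L}\frac{n_i}N\gamma_{ij}\bigl(1+\omega_j\1_{\{i\leq2j\}}\bar f_i\bigr)\\
        -\sum_{k\leq i<j}\frac{n_i}N\kappa_{ji}(x)+O_k(N^{-2}\log N).
    \end{multline*}
    Since $\gamma_{ij}\leq4L^2$, replacing every $n_i/N$ by $m_i$ costs $O(L^3/N)=O(L^{-2})$. Replacing $n_+/N$ by $m_+$ and $n_-/N$ by $1/k$ costs $O_k(L^{-3/2})$. By the definition of $\Phi$, the force therefore equals
    \[
        F_j\bigl(\psi_{\log j}(x)+\pi_j\bigr)+O_k(L^{-3/2}),
    \]
    where
    \[
        \pi_j=\frac1{F_j}\Bigl(\omega_j\sum_{j<i\leq2\min\{j,L\}}m_i\gamma_{ij}\bar f_i-\sum_{i>2L}m_i\gamma_{ij}\Bigr).
    \]
    As $F_j\geq cL^{-1/2}$, the error term is at most $F_j/16$ for large $N$. By \eqref{eq:sums}, for large $k$,
    \[
        \frac{16n_j}{Nw_j}\leq16j^{-1/2}(\log j)^{1/3}\leq\frac{F_j}{16},\qquad
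        |\pi_j|\leq1+C(\log j)^{1/3}\leq\log j-1.
    \]
    Thus \eqref{eq:switch} holds with $F=F_j$ and $\Lambda=\log j$. The input has two further properties.
    \begin{enumerate}[label=(P\arabic*),ref=(P\arabic*)]
        \item\label{P1} If all particles of index greater than $j$ are off, then $\pi_j\leq0$.
        \item\label{P2} If $j\leq L$ and all particles of index greater than $j$ are on, then the last bound in \eqref{eq:sums} gives $\pi_j\geq1-C(\log j)^{-2/3}\geq3/4$.
    \end{enumerate}
    The delays $d_j=40w_j/(\beta F_j)$ are $O(j^{-3/2})$, so
    \begin{equation}
        \label{eq:delay}
        \sum_{j\geq k}d_j\leq Ck^{-1/2}.
    \end{equation}

    \smallskip\noindent\textit{The sensors.}
    In case (S), the definition of $Q_N$ makes the external force on a sensor at $x$ exactly equal to $N^{-3}(\psi_{\log^2N}(x)+\pi)$, where
    \[
        \pi(t)=\frac{\log N}N\sum_{a\text{ not a sensor}}g_N(X_a(t)).
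    \]
    The sensors contribute $O(N^{-3})$ to the left-hand side of \eqref{eq:centre}. Combining this with \eqref{eq:clock}, the Lipschitz property of $\varphi$ and $n_+/N=1-O(1/k)$, we obtain
    \begin{equation}
        \label{eq:signal}
        \frac{\pi(t)}{\log N}=S_N(t)-\varphi\Bigl(\beta\int_0^t\chi(s)\,ds\Bigr)+O(1/k).
    \end{equation}
    By \eqref{eq:event}, $|\pi|\leq\log^2N-1$. Each sensor is a group with $n=1$, so \eqref{eq:switch} holds with $F=N^{-3}$ and $\Lambda=\log^2N$. The corresponding delay is $40/(\beta N)$.

    Lemma~\ref{lem:switch}(a) now applies to every occupied switch. No particle is at an endpoint of its home at time $\zeta$, and therefore $\zeta=T$.

    \smallskip\noindent\textit{Propagation.}
    In case (Off), downward induction on $j$, using \ref{P1} and Lemma~\ref{lem:switch}(b), shows that all particles in switches remain off.

    In case (On), the particles of index greater than $L$ remain on by Lemma~\ref{lem:switch}(c). Downward induction, using \ref{P2} and Lemma~\ref{lem:switch}(d), shows that those of index $j\leq L$ are on from time $d_j+\dots+d_L$ onwards. The claim follows from \eqref{eq:delay}.

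    In case (S), let $t_*=T\wedge\inf\{t:\pi(t)\geq0\}$. The sensors are off on $[0,t_*]$, so the first induction gives $\chi=1$ there. If $t_*<T$, then \eqref{eq:signal} yields $S_N(t_*)\geq\varphi(\beta t_*)-C/k$. In either case $\tau^-\leq t_*$.

    Now suppose that $\tau^++40/(\beta N)\leq T$, since otherwise there is nothing more to prove. We have $\chi\leq1$, and $\varphi$ is non-decreasing and Lipschitz. Hence \eqref{eq:event} and \eqref{eq:signal} give
    \[
        \pi\geq\tfrac12k^{-1/2}\log N\geq\tfrac34\qquad\text{on }[\tau^+,\tau^++40/(\beta N)].
    \]
    All sensors are on from the end of this interval onwards. The second induction and \eqref{eq:delay} complete the proof.
\end{proof}

\subsection{A martingale argument and the counterexamples}

\begin{lemma}[Score and information]
    \label{lem:score}
    On $\Omega_N$, uniformly in $t\leq T$,
    \[
        \langle S_N\rangle_t=t+O(1/k),\qquad
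        \frac{J_N}{k^2}=\int_0^T\chi^2\,dt+O(1/k),\qquad
        \Bigl\langle\frac{M_N}k-\int_0^\cdot\chi\,dS_N\Bigr\rangle_T=O(1/k).
    \]
\end{lemma}

\begin{proof}
    A fraction $1-O(1/k)$ of the particles lie in $R_+$, where $\sigma=1$ and $x=k^5(1+O(k^{-2}))$. The others satisfy $|x|\leq Ck^3$. This gives the first estimate, and also $C_N=k^{10}(1+O(1/k))$.

    The pairs with one particle in $R_+$ and one in a switch contribute $k^5(1+O(1/k))(k\chi+O(1))$ to $A_N$. Those with one particle in $R_-$ and one in a switch contribute $O(k^4)$. On all other pairs $H=O(1)$. Hence $A_N=k^6(\chi+O(1/k))$, and the second estimate follows.

    Finally, $A_NX_a/(kC_N)-\chi$ is $O(1/k)$ for the particles in $R_+$ and $O(1)$ for the others. By \eqref{eq:error}, this gives the third estimate.
\end{proof}

Below we use two standard facts about a sequence of continuous local martingales starting from zero. If their brackets tend to zero in probability, then so do the martingales. If their brackets tend to $t$ in probability for each $t$, then the martingales converge in law to Brownian motion \cite[Theorem~7.1.4]{EK86}.

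\begin{proof}[Proof of Theorem~\ref{thm:main}]
    Consider case (S), and suppose that the conclusion fails for every large $k$. For each such $k$ we can then choose $N=N_k$, $\beta_k\in[\beta_-,\beta_+]$ and a solution with
    \begin{equation}
        \label{eq:contradiction}
        \Prob(\Omega_N)\geq1-1/k,\qquad\Prob(Z_N>z)<1-\eta.
    \end{equation}
    Let $k\to\infty$ along a subsequence with $\beta_k\to\beta$. By Lemma~\ref{lem:score}, $S_N\Rightarrow W$ in $C([0,T])$.

    Put $\tau=\tau_\beta\wedge T$, which is positive. Before $\tau_\beta$, the path of $W$ lies strictly below $\varphi(\beta\,\cdot)$. Since $\varphi$ is Lipschitz, the strong Markov property shows that, on $\{\tau_\beta<T\}$, the path almost surely exceeds this boundary at times arbitrarily close to $\tau_\beta$. At such a path, the hitting time truncated at $T$ is continuous under uniform perturbations of the path and of the boundary. Consequently,
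    \[
        (S_N,\tau^-,\tau^+)\Longrightarrow(W,\tau,\tau).
    \]
    By Proposition~\ref{prop:macro}, on $\Omega_N$,
    \[
        \int_0^T\bigl(\chi-\1_{[0,\tau^-]}\bigr)^2dt\leq\tau^+-\tau^-+Ck^{-1/2},
    \]
    and the right-hand side tends to zero in probability. Lemma~\ref{lem:score} now gives
    \[
        \frac{M_N(T)}k-S_N(\tau^-)\xrightarrow{\Prob}0,\qquad\frac{J_N}{k^2}-\tau^-\xrightarrow{\Prob}0.
    \]
    By \eqref{eq:Z}, $Z_N\Rightarrow W_\tau/\sqrt\tau$. By \eqref{eq:boundary}, this limit is at least $z+1$ with probability at least $1-\eta/2$. The portmanteau theorem gives $\liminf\Prob(Z_N>z)\geq1-\eta/2$, which contradicts \eqref{eq:contradiction}. The theorem therefore holds for some fixed $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
    Cases (Off) and (On) have the same kernel and the same $\mu_0$. Let $k\to\infty$, with arbitrary $\beta_k\in[\beta_-,\beta_+]$, arbitrary solutions, and $N=N_k$ so large that $\Prob(\Omega_N)\geq1-1/k$. By Proposition~\ref{prop:macro}, $\int_0^T(\chi-\bar\chi)^2dt\to0$ in probability, where $\bar\chi=1$ in case (Off) and $\bar\chi=1/2$ in case (On). By \eqref{eq:error} and Lemma~\ref{lem:score},
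    \[
        k\,r_N(\widehat\beta_N-\beta_k)=\frac{M_N(T)/k}{J_N/k^2}\Longrightarrow\frac{W_T}{\bar\chi T}\sim\mathcal N\Bigl(0,\frac1{\bar\chi^2T}\Bigr).
    \]
    The limit law is continuous, so the convergence holds in Kolmogorov distance. If the theorem failed for every large $k$ with $v=1/(k^2T)$, we could choose a sequence contradicting this convergence in one of the two cases.
\end{proof}

\section{Deterministic mean-field limits}
\label{s:positive}

\subsection{Lipschitz kernels}

The following argument extends the Wasserstein contraction known for constant kernels \cite{LLX20,BDLL22}. It compares systems of different sizes directly.

\begin{proof}[Proof of Theorem~\ref{thm:positive} under \textup{(i)}]
    Take independent systems of sizes $N\leq M$. Their quantile functions are $\xi_t(u)=X_t^{\lceil Nu\rceil,N}$ and $\tilde\xi_t(u)=X_t^{\lceil Mu\rceil,M}$ for $u\in(0,1]$. Put $D(t)=\|\xi_t-\tilde\xi_t\|_{L^2(0,1)}^2$. For $u,u'\in(0,1]$, write $d=\xi_t(u)-\xi_t(u')$ and $h=H(\xi_t(u),\xi_t(u'))$, and define $\tilde d$ and $\tilde h$ in the same way. By It\^o's formula and symmetry, the interaction contributes
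    \[
        \beta\iint(d-\tilde d)\Bigl(\frac hd-\frac{\tilde h}{\tilde d}\Bigr)du\,du'
    \]
    to the drift of $D$. A quotient is read as zero when $u$ and $u'$ label the same particle.

    If they label distinct particles in both systems, then $d\tilde d>0$ for almost every $t$. The integrand is then
    \[
        h+\tilde h-h\frac{\tilde d}d-\tilde h\frac d{\tilde d}
        \leq\bigl(\sqrt h-\sqrt{\tilde h}\bigr)^2
        \leq C\bigl(|\xi_t-\tilde\xi_t|^2(u)+|\xi_t-\tilde\xi_t|^2(u')\bigr).
    \]
    Otherwise $|u-u'|\leq1/N$ and the integrand is at most $h+\tilde h$. By \ref{A3}, these pairs contribute at most $CN^{-1}\langle\mu_t^N+\mu_t^M,1+x^2\rangle$. The drift $b$ contributes at most $CD(t)$. The It\^o correction is $\varepsilon_N\langle\mu_t^N,\sigma^2\rangle+\varepsilon_M\langle\mu_t^M,\sigma^2\rangle$.

    The expected second moments are bounded uniformly in $N$ and $t\leq T$ \cite[Lemma~2]{AMS26}. Localization and Gronwall's lemma therefore give
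    \[
        \sup_{t\leq T}\E D(t)\leq C\bigl(\E D(0)+\varepsilon_N+\varepsilon_M+N^{-1}\bigr).
    \]
    Here $D(0)$ is the squared quadratic Wasserstein distance between $\mu_0^N$ and $\mu_0^M$, so $\E D(0)\to0$ by \ref{A4}. By independence,
    \[
        \E D(t)=\E\|\xi_t-\E\xi_t\|^2+\E\|\tilde\xi_t-\E\tilde\xi_t\|^2+\|\E\xi_t-\E\tilde\xi_t\|^2.
    \]
    Thus the means form a Cauchy sequence in $L^2(0,1)$ and the variances vanish. For every $t$, the measure $\mu_t^N$ has a deterministic limit in probability. Tightness in $C([0,T],\mathcal P(\R))$ completes the proof.
\end{proof}

\subsection{Non-vanishing additive noise}

Assume (ii). Since $H$ is bounded, a separability argument shows that almost every path of any $\mu\in\mathfrak L$ satisfies \eqref{eq:limit} for all Schwartz functions at once. We consider continuous paths of probability measures with this property. Let $P_t$ be the heat semigroup with generator $\frac\varepsilon2\partial_x^2$. Testing with $P_{t-s}g$ gives
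\begin{equation}
    \label{eq:duhamel}
    \langle\mu_t,g\rangle=\langle\mu_0,P_tg\rangle+\frac\beta2\int_0^t\langle\mu_s\otimes\mu_s,H\mathcal D_{P_{t-s}g}\rangle\,ds.
\end{equation}
Constants may now depend on the model and on the path.

\begin{lemma}[Mass of small intervals]
    \label{lem:morrey}
    For every such path and every $r>0$,
    \[
        q(r):=\sup_{t\leq T,\ x\in\R}\int\frac{\mu_t(dy)}{1+|x-y|/r}\leq C\sqrt r.
    \]
\end{lemma}

\begin{proof}
    \textit{Absence of atoms.}
    Suppose that $\mu_t(\{x_0\})=m>0$. Then $t>0$. Let $\nu_s$ be the image of $\mu_s$ under $x\mapsto(x-x_0)/r$. Choose a smooth $g\geq0$, supported in $[-2,2]$, with $g(x)=x^2$ on $[-1,1]$. The function $\mathcal D_g$ is bounded and equals $2$ on $[-1,1]^2$. It is $O(1/R)$ outside $[-R,R]^2$ for $R\geq4$. By \eqref{eq:limit},
    \[
        r^2\frac d{ds}\langle\nu_s,g\rangle\geq\varepsilon\nu_s([-1,1])-C\nu_s(1<|x|\leq R)-C/R.
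    \]
    For every $\phi\in C_c^\infty$, equation \eqref{eq:limit} also gives $|\langle\nu_t-\nu_s,\phi\rangle|\leq C_\phi(t-s)/r^2$. Hence, for $0\leq t-s\leq\delta r^2$,
    \[
        \nu_s([-1,1])\geq m-C\delta,\qquad\nu_s(1<|x|\leq R)\leq C_R\delta+o(1)\quad\text{as }r\to0.
    \]
    Choose $R$ large and then $\delta$ small. For all small $r$, the lower bound on $r^2\frac d{ds}\langle\nu_s,g\rangle$ is at least $\varepsilon m/2$ on this interval. So $\langle\nu_t,g\rangle\geq\delta\varepsilon m/2$. But $g(0)=0$ implies $\langle\nu_t,g\rangle\to0$ as $r\to0$, a contradiction.

    Put $Q(r)=\sup_{t,x}\mu_t([x-r,x+r])$. The set $\{\mu_t:t\leq T\}$ is compact and consists of atomless measures. Thus $Q(r)\to0$, and hence $q(r)\to0$, as $r\to0$.

    \smallskip\noindent\textit{A power bound.}
    For $g(x)=e^{-x^2/2}$ we have $|\mathcal D_g(x,y)|\leq C(1+|x|)^{-1}(1+|y|)^{-1}$. Moreover, $P_s[g(\cdot/r)]=(r/\rho)\,g(\cdot/\rho)$ with $\rho^2=r^2+\varepsilon s$. Apply \eqref{eq:duhamel} to the translates of $g(\cdot/r)$ and use the bounded density of $\mu_0$. This gives the first of the inequalities
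    \[
        Q(r)\leq Cr+Cr\int_r^\infty\frac{q(\rho)^2}{\rho^2}\,d\rho,\qquad
        q(r)\leq2r\int_r^\infty\frac{Q(\rho)}{\rho^2}\,d\rho.
    \]
    The second follows from the layer-cake formula and the monotonicity of $Q$.

    Let $0<r_1<r_0\leq1$ and $\Gamma=\sup_{r\geq r_1}Q(r)/\sqrt r<\infty$. The second inequality gives $q(\rho)\leq4\Gamma\sqrt\rho$ for $\rho\geq r_1$. In the first, use $q(\rho)^2\leq4q(r_0)\Gamma\sqrt\rho$ for $\rho\leq r_0$, and $q\leq1$ for $\rho>r_0$. Together with $Q\leq1$, this yields
    \[
        \Gamma\leq Cr_0^{-1/2}+Cq(r_0)\Gamma.
    \]
    Fix $r_0$ with $Cq(r_0)\leq1/2$. Then $\Gamma$ is bounded independently of $r_1$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive} under \textup{(ii)}]
    Let $\mu$ and $\tilde\mu$ be two paths as above, both starting from $\mu_0$. For $g\in C_c^\infty$ with $|g|\leq1$, the bounds $\|(P_sg)'\|_\infty\leq Cs^{-1/2}$ and $\|(P_sg)''\|_\infty\leq Cs^{-1}$ give
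    \[
        |\mathcal D_{P_sg}(x,y)|\leq\frac C{s\,(1+|x-y|/\sqrt s)}.
    \]
    Against a symmetric function, $\mu_s\otimes\mu_s-\tilde\mu_s\otimes\tilde\mu_s$ acts as $(\mu_s-\tilde\mu_s)\otimes(\mu_s+\tilde\mu_s)$. Hence \eqref{eq:duhamel} and Lemma~\ref{lem:morrey} imply
    \[
        \|\mu_t-\tilde\mu_t\|_{\mathrm{TV}}\leq C\int_0^t(t-s)^{-3/4}\|\mu_s-\tilde\mu_s\|_{\mathrm{TV}}\,ds.
    \]
    The singularity is integrable and the norm is bounded, so $\mu=\tilde\mu$. All elements of $\mathfrak L$ are therefore almost surely equal to one deterministic path, and tightness gives the convergence.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AMS26}
C.~Amorino, J.~Ma{\l}ecki and R.~Shevchenko.
Drift parameter estimation for interacting particle systems with singular repulsion.
arXiv:2610.20090, 2026.

\bibitem{BB82}
R.~Bafico and P.~Baldi.
Small random perturbations of Peano phenomena.
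\emph{Stochastics}, 6:279--292, 1982.

\bibitem{BDLL22}
C.~Bertucci, M.~Debbah, J.-M.~Lasry and P.-L.~Lions.
A spectral dominance approach to large random matrices.
arXiv:2105.08983, 2021.

\bibitem{BLL24}
C.~Bertucci, J.-M.~Lasry and P.-L.~Lions.
A spectral dominance approach to large random matrices: part~II.
arXiv:2402.16376, 2024.

\bibitem{CL97}
E.~C\'epa and D.~L\'epingle.
Diffusing particles with electrostatic repulsion.
\emph{Probab. Theory Related Fields}, 107:429--449, 1997.

\bibitem{Dys62}
F.~J.~Dyson.
A Brownian-motion model for the eigenvalues of a random matrix.
\emph{J. Math. Phys.}, 3:1191--1198, 1962.

\bibitem{EK86}
S.~N.~Ethier and T.~G.~Kurtz.
\emph{Markov Processes: Characterization and Convergence}.
Wiley, 1986.

\bibitem{LLX20}
S.~Li, X.-D.~Li and Y.-X.~Xie.
On the law of large numbers for the empirical measure process of generalized Dyson Brownian motion.
arXiv:1407.7234, 2014.

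\bibitem{Mal26}
J.~Ma{\l}ecki.
Generalized Bessel--Dunkl diffusions.
arXiv:2605.23529, 2026.

\bibitem{MP22}
J.~Ma{\l}ecki and J.~L.~P\'erez.
Universality classes for general random matrix flows.
arXiv:1901.02841, 2019.

\bibitem{Rob52}
H.~Robbins.
Some aspects of the sequential design of experiments.
\emph{Bull. Amer. Math. Soc.}, 58:527--535, 1952.

\bibitem{RS93}
L.~C.~G.~Rogers and Z.~Shi.
Interacting Brownian particles and the Wigner law.
\emph{Probab. Theory Related Fields}, 95:555--570, 1993.

\bibitem{Sch87}
M.~Scheutzow.
Uniqueness and non-uniqueness of solutions of Vlasov--McKean equations.
\emph{J. Austral. Math. Soc. Ser.~A}, 43:246--256, 1987.

\bibitem{SS99}
B.~S.~So and D.~W.~Shin.
Cauchy estimators for autoregressive processes with applications to unit root tests and confidence intervals.
\emph{Econometric Theory}, 15:165--176, 1999.

\bibitem{Sze75}
G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}.
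American Mathematical Society, fourth edition, 1975.

\end{thebibliography}

\end{document}
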